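# Avoidance Coupling on Expanders: Linearly Many Random Walks That Never Collide

Claude

*Autonomous unpublished manuscript*

## Abstract

In an avoidance coupling, walkers on a graph move in turn and never collide, although each one, watched alone, is exactly a simple random walk. The largest possible number of walkers is known to be linear on complete graphs. On random regular graphs the best known construction has two. We prove that the answer is $\Theta(n)$ on every $n$-vertex graph with a spectral gap and bounded ratio between its degrees, however large or small the degrees are. On bounded-degree expanders, $\lfloor ne^{-O(R)}\rfloor$ walkers can stay more than distance $R$ apart forever, and an exponential loss in $R$ is necessary. We give three constructions. They build on the dependence time argument of DeWeese and Qu for multi-agent MDPs, with the spreading of the random walk in the role of the discount factor.

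## 1. Introduction

Patrolling robots, network scanners and frequency-hopping transmitters move at random in order to be unpredictable. When several share a space, they must also avoid one another. The obvious rule, to wait or turn away when another agent is near, changes the law of each trajectory. Angel et al. (2013) introduced *avoidance couplings* to ask whether collisions can be excluded without any such change.

The basic problem is to find the maximum number of walkers on a given graph (Bates & Sauermann, 2019). Known couplings of many walkers rely on exact structure, such as the symmetry of a complete graph or a cycle. For random regular graphs, Bates & Podder (2021) coupled two walkers, and we know of no larger construction. The difficulty is that both requirements are exact. Every finite trajectory must occur with its prescribed probability, and no collision may ever occur. Independent walkers sooner or later crowd into one region, and a drift that pushed them apart would change their laws. This leaves the question:

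*On a graph with no symmetry, can a positive fraction of the vertices carry random walks that never collide?*

We show that expansion and comparable degrees are enough.

### 1.1 Contributions

Our starting point is an idea of DeWeese & Qu (2024). Agents that move at unit speed, interact within distance $R$, and start more than $R+2c$ apart cannot interact for $c$ steps. They use this buffer to remove the first $c$ terms of a discounted error sum. They then replan repeatedly and telescope the errors.

Our problem has no discount. However, the chance that a random walk meets any *fixed* trajectory is bounded by a sum of transition probabilities, and the buffer removes the first $c$ terms of this sum too. What remains is small enough to eliminate by coupling. This lets us answer two questions.

*1) How many walkers can an expander carry?*

It can carry $\Theta(n)$, with a constant that depends only on the spectral gap and the degree ratio (Corollary 3.5). This includes random $d$-regular graphs for every fixed $d\ge3$, and $G(n,p)$ above the connectivity threshold.

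*2) How far apart can the walkers stay?*

On bounded-degree expanders, a separation of $R$ costs a factor $e^{\Theta(R)}$ in the number of walkers (Theorems 3.1 and 3.4).

The main new tool is a Rounding Lemma that gives exact marginals, no conflicts and bounded discrepancy at the same time. It uses the recent proof of the Komlós conjecture (Guo et al., 2026).

### 1.2 Related Work

Three lines of research bear on this paper.

1) *Avoidance couplings.* Angel et al. (2013) coupled $n/4$ walkers on the complete graph with loops, and Feldheim (2017) did so without loops. Bates & Sauermann (2019) proved the upper bound $\lceil n-\log n\rceil$ for both. Infeld (2016) treated several structured families, including cycles and bipartite graphs. The closest work is Bates & Podder (2021). They couple two walkers on $d$-regular graphs that exclude a certain subgraph, and on square-free graphs of minimum degree at least three. Couplings that keep two processes a fixed distance apart were studied by Benjamini et al. (2007).

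2) *Locally interdependent agents.* The dependence time argument, the visibility groups and the plan of telescoping over replanning times come from DeWeese & Qu (2024). DeWeese et al. (2026) apply them to path finding. Both papers bound losses in discounted reward.

3) *Rounding.* Without its discrepancy conclusion, our Rounding Lemma follows from the fractional strong colouring theorem of Aharoni et al. (2007). Our proof adapts the splitting argument of Alon (1992) and the bitwise rounding of Lovász et al. (1986), made unbiased by fair coins as in Doerr (2006). Rabani et al. (1998) tracked rounding errors through the powers of a Markov chain, as we do in Section 4.3.

## 2. Preliminaries

### 2.1 Avoidance Couplings

Let $G$ be a connected simple graph on $n\ge2$ vertices. Let $P$ be the transition matrix of simple random walk and $\pi$ its stationary law. We consider processes $(X_1(t),\dots,X_k(t))_{t\ge0}$ in which each $X_i$ is a simple random walk started from $\pi$.

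The walkers move in the order $1,\dots,k$. The process is an **avoidance coupling** if, almost surely,
$$X_i(t)\ne X_j(t)\quad\text{and}\quad X_i(t+1)\ne X_j(t)\qquad\text{for all }t\text{ and }i<j.$$
For an integer $R\ge1$, it is **$R$-separated** if almost surely $\operatorname{dist}(X_i(t),X_j(t))>R$ for all $t$ and $i\ne j$. Every $R$-separated process is an avoidance coupling.

### 2.2 Spreading Graphs

Let $A\ge1$ and let $h:\{1,2,\dots\}\to(0,\infty)$ be nonincreasing. We call $G$ **$(A,h)$-spreading** if its maximum degree is at most $A$ times its minimum degree and
$$P^u(x,y)\le h(u)+A/n\qquad\text{for all }x,y\text{ and }u\ge1.$$
Define
$$g(u)=(j+2)\sqrt{h(2^j)}\quad\text{for }2^j\le u<2^{j+1},\qquad\quad \Gamma(c)=\sum_{u>c}g(u).$$
We have $\Gamma(0)<\infty$ whenever $h(u)=O(u^{-\alpha})$ for some $\alpha>2$.

### 2.3 Objectives

The two questions of Section 1.1 ask for the following quantities.

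*1) The largest number $a(G)$ of walkers in an avoidance coupling.*

*2) The largest number $a_R(G)$ of walkers in an $R$-separated coupling.*

Clearly $a_R(G)\le a(G)\le n$.

### 2.4 Properties

Measures on the vertices are row vectors. In a spreading graph, $\pi(x)\le A/n$, and reversibility gives $P^u(x,y)\le AP^u(y,x)$. Hence every signed measure $e$ satisfies
$$\|eP^u\|_\infty\le A\|e\|_\infty.\tag{1}$$
If the degrees are at most $\Delta$, where $\Delta\ge2$, a ball of radius $r$ has at most $\Delta^{r+1}$ vertices.

The constructions use one external result. A second proof, with a larger constant, is given by Karingula & Lovett (2026).

**Theorem 2.1** (Guo et al., 2026, Theorem 1.1). *For any finite family of vectors $v_i\in\mathbb R^N$ with $\|v_i\|_2\le1$, there are signs $\varepsilon_i\in\{-1,1\}$ such that $\|\sum_i\varepsilon_iv_i\|_\infty<3\sqrt{2\pi}<8$.*

## 3. Main Results

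We present three constructions, then an upper bound, and then the consequence for expanders. The proofs are completed in Appendix A.

### 3.1 Three Constructions

#### 3.1.1 Buffer Coupling

The Buffer Coupling runs in blocks of constant length. The walkers begin each block far apart. Their trajectories for the block are chosen jointly, so that they avoid one another and finish far apart again.

**Theorem 3.1.** *Suppose $\Gamma(0)<\infty$. For all $A,\Delta,R$ there is $\rho=\rho(A,h,\Delta,R)>0$ such that every $(A,h)$-spreading graph with degrees at most $\Delta$ has*
$$a_R(G)\ge\lfloor\rho n\rfloor.$$
*If $h$ decays exponentially, one can take $\rho=e^{-O(R)}$, with the implied constant depending on $A,h,\Delta$.*

#### 3.1.2 Decoy Coupling

When the degrees are large, there may be no room for linearly many pairwise nonadjacent walkers. The Decoy Coupling creates its buffer differently. Each walker reserves a constant number of possible next positions, and the reservations are disjoint.

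**Theorem 3.2.** *For every $A$ there is $\varepsilon>0$ such that every $(A,h)$-spreading graph with $\Gamma(0)\le\varepsilon$ has $a(G)\ge\lfloor\varepsilon n\rfloor$.*

#### 3.1.3 Group Coupling

For a fixed number of walkers, weaker spreading suffices and coordination can be local. As in DeWeese & Qu (2024), the *visibility groups* of radius $W$ are the connected components obtained by joining walkers at distance at most $W$.

**Theorem 3.3.** *Suppose $\sum_uh(u)<\infty$. For all $A,\Delta,R,k$ there are $n_0,T,W$ such that every $(A,h)$-spreading graph with degrees at most $\Delta$ and $n\ge n_0$ has an $R$-separated coupling of $k$ walkers of the following form. Every $T$ steps, each visibility group of radius $W$ independently samples its next $T$ steps, from a law determined by its own current positions.*

#### 3.1.4 Scope of the Three Constructions

The first two couplings together cover expanders of all degrees. The hypotheses also hold without a spectral gap. Suppose the degrees are bounded and every set $S$ of at most $n/2$ vertices has $\Omega(|S|^{1-1/D})$ boundary edges. Then the lazy walk has transition probabilities $O(u^{-D/2}+1/n)$ (Morris & Peres, 2005). By inequality (6) below, we may take $h(u)=O(u^{-D/2})$. So Theorem 3.1 applies when $D>4$, and Theorem 3.3 applies when $D>2$.

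### 3.2 Upper Bound

**Theorem 3.4.** *Every graph has $a(G)\le1/\max_x\pi(x)$. For $R\ge2$, every $(A,h)$-spreading graph has*
$$a_R(G)\le n\,h(\lfloor R/2\rfloor)+A.$$

### 3.3 The Number of Walkers on an Expander

Let $\lambda_2$ be the second largest eigenvalue of $P$.

**Corollary 3.5.** *For all $A\ge1$ and $\gamma\in(0,1]$ there is $\rho>0$ such that every graph with degree ratio at most $A$ and $\lambda_2\le1-\gamma$ satisfies*
$$\lfloor\rho n\rfloor\le a(G)\le n.$$
*If the degrees are also at most $\Delta$, there are $C_1,c_1>0$, depending only on $A,\gamma,\Delta$, such that for all $R\ge1$,*
$$\lfloor ne^{-C_1R}\rfloor\le a_R(G)\le C_1\,(ne^{-c_1R}+1).$$

Thus $a(G)=\Theta(n)$ with high probability for a random $d$-regular graph with fixed $d\ge3$, whose spectral gap is bounded below (Friedman, 2008). The same holds for $G(n,p)$ when $np\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$. There the gap is bounded below by Hoffman et al. (2021), and Chernoff bounds control the degree ratio.

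Neither hypothesis can simply be dropped. The graph $K_{s,n-s}$ has $\lambda_2=0$, yet $a(G)\le2s$ by Theorem 3.4. On a path, two walkers cannot exchange order, while each must eventually visit both ends. So $a(G)=1$, as Infeld (2016) observed.

## 4. Proof Summary

The argument has three steps. The first bounds the total probability of the choices that conflict with any one choice. The second removes all conflicts when that probability is small. The third shows that repeating this forever never makes the walkers too crowded for the first step to apply.

### 4.1 Step 1: Dependence Time Lemma

Fix integers $T>c\ge1$ and put $\mathcal V=R+2c$. Say that two $T$-step walks $w,w'$ **conflict** if

- $\operatorname{dist}(w(u),w'(u))\le R$ for some $0\le u\le T$, or
- $\operatorname{dist}(w(T),w'(T))\le\mathcal V$.

Avoiding the second event restores the buffer for the next block.

**Lemma 4.1.** *Suppose the degrees are at most $\Delta$. Let $x_1,\dots,x_k$ have pairwise distances greater than $\mathcal V$, and let $m$ be the measure with a unit mass at each $x_i$. For every $i$ and every $T$-step walk $w$ from $x_i$,*
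$$\sum_{j\ne i}\Pr[\text{a random walk from }x_j\text{ conflicts with }w]\le\Delta^{R+1}\sum_{u=c+1}^{T}\|mP^u\|_\infty+\Delta^{\mathcal V+1}\|mP^T\|_\infty.\tag{2}$$

*Proof.* Let $w'$ start at $x_j$. For $u\le c$, the triangle inequality gives $\operatorname{dist}(w(u),w'(u))>\mathcal V-2u\ge R$. This is the Dependence Time Lemma of DeWeese & Qu (2024).

For $c<u\le T$, the expected number of other walkers within distance $R$ of $w(u)$ is at most $\Delta^{R+1}\|mP^u\|_\infty$. The condition at time $T$ contributes the last term in the same way. ∎

The bound holds for every $w$, including a walk that heads straight for another walker's starting point. By the time it arrives, that walker's distribution has spread out.

### 4.2 Step 2: Rounding Lemma

Give walker $i$ a finite set $\Omega_i$ of *options*, with the sets regarded as disjoint. Let $\mu$ be a weight on $\Omega=\bigcup_i\Omega_i$ that restricts to a probability law on each $\Omega_i$. Suppose some pairs of options, belonging to different walkers, are declared to conflict. The **conflict mass** of an option is the total weight of the options that conflict with it.

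**Lemma 4.2** (Rounding Lemma). *There are absolute constants $\delta\in(0,1)$ and $C\ge1$ with the following property. Suppose every option has conflict mass at most $\delta$. Let $\varphi:\Omega\to\mathbb R^N$ satisfy $\|\varphi(\omega)\|_2\le1$ for all $\omega$. Then there are random options $\omega_i\in\Omega_i$ such that:*

1. *each $\omega_i$ has law $\mu|_{\Omega_i}$;*
2. *almost surely, no two of them conflict;*
3. *almost surely, $\big\|\sum_i\varphi(\omega_i)-\sum_{\omega\in\Omega}\mu(\omega)\varphi(\omega)\big\|_\infty\le C$.*

The proof is in Appendix A.1. The constants depend on neither $k$ nor $N$, which is why our results have no logarithmic loss.

### 4.3 Step 3: Telescoping Lemma

To apply (2) in every block, the forecasts $mP^u$ must remain small on every realization. We choose $\varphi$ to control all horizons $u$ at once.

Let $G$ be $(A,h)$-spreading with $\Gamma(0)<\infty$. Let $U$ be the least $u\ge1$ with $h(u)\le1/n$. Then
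$$P^u(x,y)\le2Ah(u)\quad(u<U),\qquad\qquad P^u(x,y)\le2A/n\quad(u\ge U).\tag{3}$$
For each vertex $x$, define
$$\Phi(x)=\left(\frac{P^{2^j}(x,y)}{\sqrt{2A}\,g(2^j)}\right)_{y\in V(G),\ j\ge0,\ 2^j<U}.$$
Since $\sum_yP^u(x,y)^2\le\max_yP^u(x,y)$, we have $\|\Phi(x)\|_2^2\le\sum_{j\ge0}(j+2)^{-2}<1$.

Call a signed measure $e$ **balanced** if $\|\sum_xe(x)\Phi(x)\|_\infty\le C$.

**Condition 4.3.** *The measures $m_0,\dots,m_\ell$ are nonnegative and have total mass $k$. With $m_{-1}=k\pi$, each error $e_s=m_s-m_{s-1}P^T$, for $0\le s\le\ell$, is balanced.*

**Lemma 4.4** (Telescoping Lemma). *Let $K=2A^2C$. If Condition 4.3 holds for some $T\ge1$, then for every $u\ge1$,*
$$\|m_\ell P^u\|_\infty\le K\sum_{s\ge0}g(u+sT)+\frac{2Ak}{n}.$$

*Proof.* Let $e$ be balanced and $1\le v<U$, and choose $j$ with $2^j\le v<2^{j+1}$. By (1),
$$\|eP^v\|_\infty\le A\|eP^{2^j}\|_\infty\le AC\sqrt{2A}\,g(2^j)\le Kg(v).$$
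Let $\sigma\ge0$ be the least integer such that $u+\sigma T\ge U$ or $\sigma=\ell+1$. Telescoping gives
$$m_\ell P^u=\sum_{s=0}^{\sigma-1}e_{\ell-s}P^{u+sT}+m_{\ell-\sigma}P^{u+\sigma T}.$$
The term with index $s$ has norm at most $Kg(u+sT)$. The final term has norm at most $2Ak/n$, either by (3) or because it equals $k\pi$. ∎

The bound does not depend on $\ell$, so it survives infinitely many blocks.

## 5. Conclusion and Future Works

We have determined, up to a constant factor, the maximum size of an avoidance coupling on every expander with comparable degrees.

Several questions remain. Our constants are extremely small, and the best density on a random cubic graph is unknown. The two linear constructions use global coordination and memory, so they are not Markovian in the sense of Angel et al. (2013). For isoperimetric dimension $2<D\le4$, we obtain an unbounded number of walkers but not a linear one. Finally, a spectral gap alone might imply $a(G)=\Theta(1/\max_x\pi(x))$, which would match Theorem 3.4 for arbitrary degree sequences.

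## A. Proofs

### A.1 The Rounding Lemma

**Proof of Lemma 4.2.** Put $r=8000$, $M_0=2^{r+12}$, $\delta=1/(2M_0)$ and $C=1025$. Regard conflicts as edges of a graph.

First consider a special case. Each walker has a uniformly weighted list of $M\ge M_0$ options, $M$ is a power of two, and each option has at most $2\delta M$ neighbours.

A *halving* assigns signs $\chi(\omega)=\pm1$ so that each list has equally many of each sign. One fair coin then decides whether all positive options or all negative options survive. We repeat until every list has one element. Each option survives each halving with conditional probability $1/2$, so the final choice from each list is uniform.

From now on, $M$ denotes the current list size. A halving changes the vector $\frac1M\sum_{\omega\text{ surviving}}\varphi(\omega)$ by $\pm\frac1M\sum_\omega\chi(\omega)\varphi(\omega)$. Every halving below satisfies
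$$\Big\|\sum_\omega\chi(\omega)\varphi(\omega)\Big\|_\infty\le1024.\tag{4}$$
The total change is therefore at most $1024(\frac12+\frac14+\cdots)=1024$. It remains to choose halvings that satisfy (4) and destroy every edge.

*Phase 1: reduce the degrees.* While $M>M_0$, we maintain the degree bound
$$B(M)=(\sqrt{2\delta M}+30)^2.$$
Let $\mathbf 1_{N(\omega)}$ be the indicator vector of the surviving neighbours of $\omega$, and set
$$\psi(\omega)=\big(\varphi(\omega),\ \mathbf 1_{N(\omega)}/\sqrt{B(M)}\big).$$
Then $\|\psi(\omega)\|_2\le\sqrt2$. Pair the options within each list arbitrarily. For each pair, the difference $\psi(\omega)-\psi(\omega')$ has norm less than 3. Theorem 2.1, applied to these differences, gives signs that are opposite on each pair and satisfy $\|\sum_\omega\chi(\omega)\psi(\omega)\|_\infty\le24$.

This gives (4). It also shows that the number of neighbours of any option in either half is at most
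$$\frac{B(M)}2+12\sqrt{B(M)}\le\frac{(\sqrt{B(M)}+12)^2}{2}\le B(M/2),$$
where we used $42/\sqrt2<30$. When $M=M_0$, all degrees are at most $31^2=961$.

*Phase 2: remove the remaining edges.* Divide each list into quadruples. Colour the edges so that edges touching a common quadruple have different colours. Each quadruple touches at most $3844$ edges, so $r$ colours suffice greedily. Each colour class is a matching.

Mark an option with colour $q$ if it is an endpoint of an edge of that colour. The marks stay fixed throughout this phase. Initially, each list has at most $M_0/4$ options marked $q$.

We perform $r$ halvings, one for each colour, and maintain the following invariant: each list has at most $M/4+1024$ options with any given mark. Since $M\ge4096$ throughout the phase, this is at most half the list.

Redefine $\psi(\omega)$ as $\varphi(\omega)$ followed by one coordinate for each pair $(i,q)$, indicating that $\omega$ is in list $i$ and is marked $q$. Then $\|\psi(\omega)\|_2\le\sqrt{962}<32$.

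In halving number $q$, pair the options in each list so that no pair contains two options marked $q$. Each pair then meets at most one surviving edge of colour $q$. Hence the pairs and these edges form disjoint paths with two or four vertices.

Give each path alternating signs. The signed sum of $\psi$ along a path has norm at most 128. By Theorem 2.1, we can reverse the signs on some paths so that $\|\sum_\omega\chi(\omega)\psi(\omega)\|_\infty\le1024$.

This gives (4). The ends of each edge of colour $q$ have opposite signs, so no such edge survives. A count $z$ of marked options becomes at most $z/2+512$, which preserves the invariant. After $r$ halvings, no edges remain.

*Phase 3: finish.* Pair the options in each list arbitrarily and apply Theorem 2.1 to the differences of $\varphi$. This gives (4). Repeat until $M=1$. The special case is proved, with discrepancy at most 1024.

*General weights.* Choose weights $\mu_p\to\mu$ that are probability laws on each $\Omega_i$ and take values in $2^{-p}\mathbb Z$. Replace each $\omega$ by $2^p\mu_p(\omega)$ copies, which inherit its vector and its conflicts. For large $p$, each copy has at most $2\delta\,2^p$ neighbours, and
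$$\Big\|\sum_\omega(\mu_p(\omega)-\mu(\omega))\varphi(\omega)\Big\|_\infty\le1.$$
The special case gives a law with marginals $\mu_p$, supported on tuples that satisfy conclusions 2 and 3. This set of tuples is finite and does not depend on $p$. A subsequential limit of the laws proves the lemma. ∎

### A.2 The Buffer Coupling

**Proof of Theorem 3.1.** Choose $c\ge1$, then $T>c$, then $\rho$, so that with $\mathcal V=R+2c$,
$$K\Delta^{R+1}\Gamma(c)\le\frac\delta3,\qquad K\Delta^{\mathcal V+1}\Gamma(T-1)\le\frac\delta3,\qquad\rho=\frac{\delta}{6A(T+1)\Delta^{\mathcal V+1}}.$$
Let $k=\lfloor\rho n\rfloor$, and let $m_\ell$ have a unit mass at each $X_i(\ell T)$. We maintain two properties on every realization:

- the positions at time $\ell T$ have pairwise distances greater than $\mathcal V$;
- $m_0,\dots,m_\ell$ satisfy Condition 4.3.

*Initial positions.* Each walker's options are the vertices, weighted by $\pi$. Options of different walkers conflict if they are within distance $\mathcal V$. The conflict mass is at most $k\Delta^{\mathcal V+1}A/n\le\delta$. Lemma 4.2 with $\varphi=\Phi$ gives both properties for $\ell=0$, because $\pi P^T=\pi$.

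*One block.* Condition on the entire history up to time $\ell T$. The options of walker $i$ are the $T$-step walks from $X_i(\ell T)$, with their random walk probabilities. Conflicts are as in Section 4.1.

The integers $u+sT$ with $c<u\le T$ and $s\ge0$ are distinct and exceed $c$. So Lemmas 4.1 and 4.4 bound every conflict mass by
$$K\Delta^{R+1}\Gamma(c)+K\Delta^{\mathcal V+1}\Gamma(T-1)+2A\rho(T+1)\Delta^{\mathcal V+1}\le\delta.$$
Apply Lemma 4.2 with $\varphi(w)=\Phi(w(T))$, and let the walkers follow the chosen walks.

By conclusion 2, they stay more than $R$ apart and finish more than $\mathcal V$ apart. Conclusion 3 says exactly that $m_{\ell+1}-m_\ell P^T$ is balanced. Both properties are preserved.

By conclusion 1, each walker's block is a simple random walk from its current position, conditionally on the history before the block. Hence each $X_i$ is a simple random walk started from $\pi$.

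If $h$ decays exponentially, so does $\Gamma$. We can then take $c=O(R)$ and $T=O(R)$, which gives $\rho=e^{-O(R)}$. ∎

### A.3 The Decoy Coupling

**Proof of Theorem 3.2.** Put
$$b=\lceil2/\delta\rceil,\qquad\eta=\frac{\delta}{4Ab^2},\qquad\varepsilon=\frac{\eta}{K+2A},\qquad k=\lfloor\varepsilon n\rfloor.$$
We may assume $k\ge1$, so $1/n\le\varepsilon$. Since $2\sqrt{h(1)}=g(1)\le\varepsilon$, every vertex satisfies $1/\deg(x)\le h(1)+A/n\le\eta$. In particular, all degrees are at least $2b$.

At time $t$, walker $i$ holds its position $X_i(t)$ and a set $S_i(t)$ of $b$ neighbours of that position. Let $m_t=\frac1b\sum_i\mathbf 1_{S_i(t)}$. We maintain two properties:

- the sets $\{X_i(t)\}\cup S_i(t)$ are pairwise disjoint;
- $m_0,\dots,m_t$ satisfy Condition 4.3 with $T=1$.

We will always have $X_i(t+1)\in S_i(t)$, so the first property excludes all collisions.

An option is a pair $(x,S)$, where $S$ is a set of $b$ neighbours of $x$. Options $(x,S)$ and $(x',S')$ of different walkers conflict if $\{x\}\cup S$ meets $\{x'\}\cup S'$. We use
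$$\varphi(x,S)=\frac1b\sum_{y\in S}\Phi(y),$$
which has norm at most 1.

*Initial state.* Weight the options by drawing $x$ from $\pi$ and then $S$ uniformly. A vertex $y$ lies in $\{x\}\cup S$ with probability $(b+1)\pi(y)$. So the conflict mass is at most $(b+1)^2A\varepsilon\le\delta$. Since $\Pr[y\in S]=b\pi(y)$, Lemma 4.2 gives both properties at time 0.

*One step.* Condition on all positions and sets up to time $t$, and let $Z=\bigcup_iS_i(t)$. Lemma 4.4 gives
$$\|m_tP\|_\infty\le K\varepsilon+2A\varepsilon=\eta.$$
Therefore, for every vertex $x$,
$$P(x,Z)\le A\sum_{z\in Z}P(z,x)=Ab\,(m_tP)(x)\le Ab\eta\le\frac1b.$$
In particular, $x$ has at least $b$ neighbours outside $Z$.

Weight the options of walker $i$ by the following experiment, and keep only those of positive probability.

1. Draw $x$ uniformly from $S_i(t)$.
2. With probability $bP(x,Z)$, put one uniformly random neighbour of $x$ in $Z$ into $S$.
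3. Fill $S$ to size $b$ with a uniformly random set of neighbours of $x$ outside $Z$.

Every option has $|S\cap Z|\le1$. Each neighbour of $x$, whether inside or outside $Z$, is included with probability $b/\deg(x)$. Thus
$$\Pr[y\in S\mid x]=bP(x,y).\tag{5}$$

Fix an option $(x,S)$ of walker $i$, and let $(x_j,S_j')$ be a random option of walker $j$. For every vertex $y$,
$$\sum_{j\ne i}\Pr[x_j=y]=\frac1b\,\mathbf 1[y\in Z\setminus S_i(t)],\qquad\sum_{j\ne i}\Pr[y\in S_j']\le b\,(m_tP)(y)\le b\eta.$$
Sum these over $y\in\{x\}\cup S$. Since $x\in S_i(t)$ and $|S\cap Z|\le1$, the conflict mass is at most $1/b+(b+1)b\eta\le\delta$.

Let $(X_i(t+1),S_i(t+1))$ be the options supplied by Lemma 4.2. Conclusion 2 gives disjointness. By (5), conclusion 3 says that $m_{t+1}-m_tP$ is balanced.

*The law of one walker.* We claim that
$$\Pr[X_i(0)=x_0,\dots,X_i(t)=x_t,\ y\in S_i(t)]=b\,\pi(x_0)\Big(\prod_{s=0}^{t-1}P(x_s,x_{s+1})\Big)P(x_t,y).$$
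This holds at $t=0$. Given the full history up to time $t$, conclusion 1 and (5) show that the event $\{X_i(t+1)=x,\ y\in S_i(t+1)\}$ has probability $\mathbf 1[x\in S_i(t)]\,P(x,y)$. The claim follows by induction.

Summing the claim over $y$ and dividing by $|S_i(t)|=b$ shows that $X_i$ is a simple random walk started from $\pi$. ∎

### A.4 The Group Coupling

**Proof of Theorem 3.3.** Choose $c\ge1$, then $T>c$, then $n_0$, so that with $\mathcal V=R+2c$, each of
$$k\Delta^{R+1}\sum_{u>c}h(u),\qquad k\Delta^{\mathcal V+1}h(T),\qquad\frac{kA(T+1)\Delta^{\mathcal V+1}}{n_0}$$
is at most $\delta/3$.

Every nonnegative measure $m$ of mass $k$ satisfies $\|mP^u\|_\infty\le k(h(u)+A/n)$. So the right side of (2) is at most $\delta$ for every configuration with pairwise distances greater than $\mathcal V$. The initial conflict mass is also at most $\delta$. We can therefore run the construction of Appendix A.2 with $\varphi=0$ and without Condition 4.3.

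Put $W=\mathcal V+2T$. Walkers that begin a block more than $W$ apart remain more than $\mathcal V$ apart throughout it. Hence options from different visibility groups never conflict, and Lemma 4.2 can be applied to each group independently. ∎

### A.5 Upper Bound

**Proof of Theorem 3.4.** The events $\{X_i(0)=x\}$ are disjoint, so $k\pi(x)\le1$ for every $x$.

For the second bound, let $u=\lfloor R/2\rfloor$. The balls of radius $u$ around the walkers are disjoint. The law $P^u(x,\cdot)$ is supported on the ball of radius $u$ around $x$, so that ball has at least $1/(h(u)+A/n)$ vertices. Thus $k\le nh(u)+A$. ∎

### A.6 Expanders

**Proof of Corollary 3.5.** Let $L=(I+P)/2$ be the lazy walk, and let $Q(x,y)=\sqrt{\deg(x)/\deg(y)}\,P(x,y)$. The matrix $Q$ is symmetric and has operator norm 1. So $P^{2s}(z,z)=\|Q^s\mathbf 1_z\|_2^2$ is nonincreasing in $s$.

In the binomial expansion of $L^{2s}$, the even powers of $P$ have total weight at least $1/2$. Hence $P^{2s}(z,z)\le2L^{2s}(z,z)$. With $s=\lfloor u/2\rfloor$, Cauchy–Schwarz gives
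$$P^u(x,y)\le\sqrt A\,Q^u(x,y)\le\sqrt A\,\max_zP^{2s}(z,z)\le2\sqrt A\,\max_zL^{2s}(z,z).\tag{6}$$

The nontrivial eigenvalues of $L$ lie in $[0,\lambda]$, where $\lambda=1-\gamma/2$. Therefore $L^{2s}(z,z)\le A/n+\lambda^{2s}$. If $d$ is the minimum degree, we also have $P^u(x,y)\le\max_zP(z,y)\le1/d$ for $u\ge1$. It follows that $G$ is $(2A^2,h_d)$-spreading, with
$$h_d(u)=\min\{1/d,\ 2A\lambda^{u-1}\}.$$

By dominated convergence, the value of $\Gamma(0)$ for $h_d$ tends to 0 as $d\to\infty$. So Theorem 3.2 applies whenever $d\ge d_0$, for some $d_0=d_0(A,\gamma)$. If $d<d_0$, all degrees are at most $Ad_0$, and Theorem 3.1 applies with $R=1$ and $h(u)=2A\lambda^{u-1}$. Taking the smaller of the two densities proves the first statement.

The second statement follows from Theorems 3.1 and 3.4 with this exponential $h$, together with $a_1(G)\le n$. ∎
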